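# Strong Non-Interference and the Locality of Collaborative Safety in Networked Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative control barrier functions let each node of a coupled network rely on its neighbors' inputs, provided that the nodes can agree on a jointly safe action. In this paper, we ask which non-interference condition allows this agreement to be reached, at a fixed state with a given positive feasibility margin, in a number of communication rounds that does not depend on the network. For compact control sets and continuous capability functions, we give a necessary and sufficient node-level condition, which we call strong non-interference. Under this condition, an algorithm that averages scalar offers of help attains, up to constant factors, the least margin with which a deterministic $r$-round algorithm can succeed on all networks. It is exactly optimal when the cost of helping is affine, and asymptotically optimal under a curvature condition. For a scalar input with weakly non-interfering requests and a quadratic capability that makes helping costly, the least margin is of order $r^{-2}$, of order $r^{-1}$, or bounded away from zero, according to whether the quadratic coefficient is negative, zero, or positive. We apply the upper bounds to a networked susceptible-infected-susceptible (SIS) model.

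## 1 Introduction

In epidemic processes, power grids, and vehicle formations, the safety of one subsystem depends on the actions of others. Control barrier functions [Ames et al., 2017] express safety as inequalities on the inputs, and in a coupled network these inequalities must be solved jointly each time the inputs are updated. Since the time between updates does not grow with the network, it matters whether the number of communication rounds does.

Butler and Paré [2023] introduced the collaborative control barrier function (CCBF) for this setting, along with an algorithm in which nodes exchange requests and adjustments. Their analysis assumes that the requests made of each node are *weakly non-interfering*, a relaxation of a condition of Breeden and Panagou [2023], and gives no rate. Butler et al. [2024] obtain linear-time convergence on trees with one obstacle per agent, assuming that the quadratic input term of the CCBF condition vanishes. Butler et al. [2026] use the distributed method of Tan et al. [2025], which requires the local subproblems to remain feasible. Sah and Keshavan [2026] allocate responsibility through a max-min program.

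The theory of local algorithms [Linial, 1992] shows that convexity alone does not suffice. Floréen et al. [2008] prove that max-min linear programs have no local approximation scheme on general bounded-degree graphs, and recover one by restricting the growth of the graph. We use their high-girth argument, but restrict the nodes and leave the graph arbitrary. In spirit, this follows classifications of finite-domain constraint languages [Kun et al., 2012].

On the positive side, iterating toward an extremal solution of monotone inequalities is classical [Cottle and Veinott, 1972, Yates, 1995]. Lee and Ryu [2023] obtain a residual of order $1/r$ for nonexpansive Bellman operators by anchoring. Our $1/r$ bound is a telescoping estimate of a similar kind, although our coupling gains are arbitrary. For faster rates we use squared-sine weights, whose continuous analogue minimizes Fisher information on an interval [Huber, 1974]. The matching lower bound uses the slow passage of an iteration near a tangency [Pomeau and Manneville, 1980].

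To our knowledge, it has not been asked which nodes can collaborate in a bounded number of rounds on every network, or how that number depends on the node. In this work, we characterize these nodes (Corollary 1) and determine the order of the required margin for each of them, with sharp constants in the affine and curved cases (Theorem 3). The lower bounds allow unlimited messages in both directions. The algorithm that meets them sends one number per edge per round and makes no requests.

## 2 Preliminaries

This section fixes notation, recalls the CCBF condition, and states the problem.

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$, and $\mathcal L$ denotes a Lie derivative. For a convex function $\phi$ on an interval, $\phi'$ is its right derivative on the interior. Distance and girth in a directed graph ignore directions.

We use the standard fact that every orientation of a finite simple graph has finite covers of arbitrarily large girth. Indeed, since free groups are residually finite, the edges $e$ can be assigned elements $g_e$ of a finite group that satisfy no short nontrivial relation. Replacing each edge $e$ from $j$ to $i$ by the edges from $(j,g)$ to $(i,gg_e)$, for all $g$, gives such a cover. Covers preserve in-degrees and out-degrees.

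### 2.2 Networked Dynamic System Model

Node $i\in[n]$ has incoming neighbors $\mathcal N_i^+$, outgoing neighbors $\mathcal N_i^-$, and dynamics
$$\dot x_i=f_i(x_i,x_{\mathcal N_i^+})+g_i(x_i)u_i,\qquad u_i\in\mathcal U_i .$$
Its safe set is $\{h_i(x_i)\ge0\}$. Given class-$\mathcal K$ functions $\eta_i,\kappa_i$, let $\psi_i^1=\dot h_i+\eta_i(h_i)$ and $\psi_i=\dot\psi_i^1+\kappa_i(\psi_i^1)$. Following Butler and Paré [2023], we treat $\dot u_i$ as a given function of $u_i$. At a fixed state, the CCBF condition is then
$$\psi_i(u)=c_i(u_i)+\sum_{j\in\mathcal N_i^+}a_{ij}u_j\ \ge 0,\qquad a_{ij}=\mathcal L_{g_j}\mathcal L_{f_i}h_i . \tag{1}$$
We call $c_i$ the *capability* of node $i$ and write $\bar c_i=\max_{\mathcal U_i}c_i$. If $\eta_i,\kappa_i$ are linear and $\dot u_i$ is affine in $u_i$, then $c_i$ is quadratic with leading term $u_i^\top(\mathcal L_{g_i}^2h_i)u_i$.

### 2.3 Safety Definitions

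By a *network* we mean a finite directed graph with the data in (1). A joint action $u\in\prod_i\mathcal U_i$ is *safe* if (1) holds for every $i$. The network is *terminally infeasible* if it has no safe action. The requests to node $i$ are *weakly non-interfering* if the vectors $a_{ki}$, $k\in\mathcal N_i^-$, lie in an open halfspace bounded by a hyperplane through the origin.

**Definition 1.** A network has *margins* $(\sigma_i)$ if some $u^*\in\prod_i\mathcal U_i$ satisfies $\psi_i(u^*)\ge\sigma_i$ for all $i$. It has *margin* $\sigma$ if this holds with every $\sigma_i=\sigma$.

**Definition 2.** A *node type* is a triple $\theta=(\mathcal U,c,\mathcal A)$, where $\mathcal U\subset\mathbb R^M$ is nonempty and compact, $c:\mathcal U\to\mathbb R$ is continuous with $\max c=0$, and $\mathcal A$ is a nonempty set of row vectors. Node $i$ has type $\theta$ if $\mathcal U_i=\mathcal U$, $c_i=\bar c_i+c$, and every $a_{ki}$ is a nonnegative multiple of an element of $\mathcal A$.

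### 2.4 Problem Statement

An *$r$-round algorithm* chooses each $u_i\in\mathcal U_i$ as a function of the graph, the types, the coupling vectors, and the values $\bar c_j$ at nodes within distance $r$ of $i$. This includes every deterministic scheme with $r$ synchronous exchanges between neighbors. Making all data except the $\bar c_j$ public strengthens our lower bounds, and our algorithm uses very little of it.

**Definition 3.** The *critical margin* $\sigma_r(\theta)\in[0,\infty]$ is the infimum of all $\sigma\ge0$ such that some $r$-round algorithm returns a safe action on every network that has margin $\sigma$ and whose nodes all have type $\theta$.

Our objective is to determine the types for which $\sigma_r(\theta)\to0$, and the rate of convergence.

For quadratic types, every network comes from a dynamic system. If $c(u)=u^\top Qu+Bu+c^0$, take $x_i=(z_i,\zeta_i,q_i,\rho_i)$, $h_i=z_i$, and
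$$\dot z_i=\zeta_i+B\rho_i+\rho_i^\top Qu_i+\sum_{j\in\mathcal N_i^+}a_{ij}\rho_j,\qquad \dot\zeta_i=q_i,\qquad\dot q_i=0,\qquad\dot\rho_i=u_i .$$
At the state with $q_i=\bar c_i+c^0$ and all other components zero, the CCBF condition is (1). Holding $u$ constant gives $h_i(t)=t^2\psi_i(u)/2$. Thus a safe action keeps this system safe forever, while any other held action leaves the safe set immediately.

## 3 Non-Interference in Networked Dynamic Systems

In this section, we define strong non-interference and prove that it is necessary. Weak non-interference does not involve the helper's own capability, and the following example shows that this capability matters.

**Example 1.** Let $\mathcal U_i=[0,2]$ and
$$\psi_1=u_2+u_3-1,\qquad\psi_2=\tfrac14-u_2,\qquad\psi_3=1 .$$
The requests are weakly non-interfering, and $(u_2,u_3)=(0,2)$ gives margin $1/4$. In the algorithm of Butler and Paré [2023], as stated in the arXiv version, node 1 requests $1/2$ from each neighbor. Both accept, and the requests are never revised. Node 2 is left with $[1/2,2]$, on which $\psi_2<0$. We therefore do not rely on the convergence theorem of that paper.

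For a type $\theta$ and $t\le0$, let $\mathcal U(t)=\{u\in\mathcal U:c(u)\ge t\}$. For $a\in\mathcal A$, define the *cost of helping* in direction $a$ by
$$\phi_a(s)=\min\{-c(u):u\in\mathcal U,\ au\ge s\},\qquad s\in I_a=\Big[\max_{\mathcal U(0)}au,\ \max_{\mathcal U}au\Big]. \tag{2}$$
By compactness, the minimum is attained and $\phi_a$ is lower semicontinuous. It is nondecreasing and vanishes only at the left endpoint of $I_a$. Let $\Delta=\sup_a\max\phi_a$, which is at most $-\min c$.

**Definition 4.** A type is *strongly non-interfering* if:

- **(N1)** for every $t\le0$, there is one action $b(t)\in\mathcal U(t)$ that maximizes $au$ over $\mathcal U(t)$ for all $a\in\mathcal A$;
- **(N2)** $\phi_a$ is convex for every $a\in\mathcal A$.

Condition (N1) says that, whatever capability a node reserves for itself, its neighbors agree on how it should act. If $\mathcal U$ has an interior point $u^\circ$, then (N1) gives $a(b(\min c)-u^\circ)>0$ for all nonzero $a\in\mathcal A$. Hence nonzero requests are weakly non-interfering.

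Condition (N1) holds when $\mathcal A$ is a single vector. It also holds when $\mathcal U$ is a box, the vectors in $\mathcal A$ are nonnegative, and $c$ depends on one coordinate. It fails when $\mathcal U$ is a disk and $\mathcal A$ contains two nonparallel vectors, however small their angle. Condition (N2) holds whenever $\mathcal U$ is convex and $c$ is concave.

All our lower bounds use the following indistinguishability argument.

**Lemma 1.** *Consider a terminally infeasible network of type-$\theta$ nodes. Suppose that for every node $i$ there is a joint action with $\psi_j\ge\sigma$ for all $j$ within distance $r+1$ of $i$. Then $\sigma_r(\theta)\ge\sigma$.*

*Proof.* Suppose that an $r$-round algorithm succeeds at margin $\sigma$, and let $u$ be its output on the given network. Fix $i$, and raise $\bar c_j$ at all nodes farther than $r+1$ from $i$ until the network has margin $\sigma$. This changes neither the function $\psi_i$ nor the outputs of $i$ and its neighbors. Hence $\psi_i(u)\ge0$. Since $i$ is arbitrary, $u$ is safe, a contradiction. ∎

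**Theorem 1.** *If $\theta$ is not strongly non-interfering, then there is $\sigma>0$ such that $\sigma_r(\theta)\ge\sigma$ for all $r$. This holds even on networks whose degrees are bounded in terms of $\theta$ alone.*

*Proof.* First, suppose that (N1) fails at $t$. The sets of maximizers are compact, so finitely many directions $a_1,\dots,a_m$ have no common maximizer on $\mathcal U(t)$. Let $\mu_l=\max_{\mathcal U(t)}a_lu$. Then $\sum_l(a_lu-\mu_l)<0$ on $\mathcal U(t)$. By compactness, there are $\sigma,\gamma>0$ with
$$\sum_{l=1}^m(a_lu-\mu_l)\le-\gamma\qquad\text{for all }u\in\mathcal U(t-\sigma). \tag{3}$$
Let $D=\max_l(\max_{\mathcal U}a_lu-\min_{\mathcal U}a_lu)$, and fix an integer $d>m(\sigma+D)/\gamma$.

Take the complete bipartite graph directed from $d$ helpers to $m$ requesters labeled $1,\dots,m$, and pass to a cover of girth greater than $2r+4$. Each helper has one outgoing neighbor of each label. For a helper $j$ and a requester $k$ with label $l$, set
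$$\psi_j=c(u_j)-t+\sigma,\qquad \psi_k=c(u_k)+\sigma+D+\sum_{j\in\mathcal N_k^+}(a_lu_j-\mu_l).$$
In a safe action, every helper acts in $\mathcal U(t-\sigma)$. There are $d/m$ helpers per requester, so by (3) the average of the $\psi_k$ is at most $\sigma+D-d\gamma/m<0$. The network is therefore terminally infeasible.

Now fix a node $i$. Each helper $j\ne i$ within distance $r+2$ of $i$ has a unique neighbor closer to $i$. Let it maximize that neighbor's direction over $\mathcal U(t)$. Let the other helpers act anywhere in $\mathcal U(t)$, and let the requesters maximize $c$. Every helper then has $\psi_j\ge\sigma$. For a requester within distance $r+1$ of $i$, at most one term of its sum is nonzero, and that term is at least $-D$. Hence $\psi_k\ge\sigma$, and Lemma 1 applies.

Second, suppose that (N2) fails. There are $a\in\mathcal A$ and $s_1<s_2<s_3$ in $I_a$ such that
$$2\sigma:=\phi_a(s_2)-L(s_2)>0,$$
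where $L$ is the affine function agreeing with $\phi_a$ at $s_1$ and $s_3$. Its slope is positive, since otherwise $\phi_a$ would be constant on $[s_1,s_3]$. On the path $1\to\dots\to n$ with $n=2r+4$, set
$$\begin{aligned}
\psi_1&=c(u_1)+L(s_1)+\sigma,\\
\psi_i&=c(u_i)+L(au_{i-1})+\sigma\qquad(1<i<n),\\
\psi_n&=c(u_n)+\sigma\,(au_{n-1}-s_2)/(s_3-s_2).
\end{aligned}$$
By (2), $au_i\ge s_2$ forces $c(u_i)\le-L(s_2)-2\sigma$. By induction, a safe action has $au_i<s_2$ for all $i<n$, which gives $\psi_n<0$. So this network is terminally infeasible.

If all nodes $i<n$ play a minimizer in (2) for $s_1$, then every condition except possibly the last holds with margin $\sigma$. If they play a minimizer for $s_3$ and node $n$ maximizes $c$, then every condition except possibly the first does. No ball of radius $r+1$ contains both ends, so Lemma 1 applies again. ∎

## 4 Collaborative Safety in a Bounded Number of Rounds

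In this section, we construct an algorithm for strongly non-interfering nodes, bound the margin that it needs, and prove matching lower bounds. Throughout, $K=r+2$ and $R=r+3$.

### 4.1 Algorithm Construction

Each node starts by offering all the help that it can give. It then repeatedly makes the best offer that leaves it with margin $\sigma_i$, assuming that the latest offers of its neighbors will be honored. These offers may still be falling when the rounds run out, so each node commits to a weighted average of its offers. The weights $w_0,\dots,w_{K-1}$ are nonnegative, sum to one, and are shared by all nodes. The types $\theta_i$ may differ, and $b_i$ denotes the selection in (N1) for $\theta_i$.

**Algorithm 1** (Averaged Offers, at node $i$)

1. Set $u_i^0\gets b_i(\min c_i-\bar c_i)$ and $y_i^0\gets\sum_{j\in\mathcal N_i^+}\max_{u\in\mathcal U_j}a_{ij}u$.
2. For $\tau=1,\dots,r+1$:
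   - Set $u_i^\tau\gets b_i(\sigma_i-\bar c_i-y_i^{\tau-1})$.
   - If $\tau\le r$, send $a_{ki}u_i^\tau$ to each $k\in\mathcal N_i^-$, and let $y_i^\tau$ be the sum of the numbers received.
3. Set $o_{ki}\gets\sum_{\tau=0}^{r+1}w_\tau a_{ki}u_i^\tau$ for each $k\in\mathcal N_i^-$.
4. Return a maximizer of $c_i$ over $\overline{\mathcal U}_i=\{u\in\mathcal U_i:a_{ki}u\ge o_{ki}\ \forall k\in\mathcal N_i^-\}$.

If the argument of $b_i$ is ever positive, it is replaced by zero. We show below that this does not occur when the network has margins $(\sigma_i)$. Node $i$ uses only its own data, the vectors $a_{ki}$, and $y_i^0$. If $y_i^0$ is not known in advance, one preliminary round supplies it.

### 4.2 Algorithm Convergence

The margin that a node needs is controlled by a quantity that depends only on its own type:
$$\ell_w(\theta)=\sup_{a\in\mathcal A}\ \sup_{v_0,\dots,v_K\in I_a}\left[\phi_a\Big(\sum_{\tau=0}^{K-1}w_\tau v_\tau\Big)-\sum_{\tau=0}^{K-1}w_\tau\phi_a(v_{\tau+1})\right]. \tag{4}$$

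**Lemma 2.** *Suppose that every $\theta_i$ is strongly non-interfering and that the network has margins $\sigma_i\ge\ell_w(\theta_i)$. Then Algorithm 1 returns a safe action.*

*Proof.* For the analysis, continue the recursion up to $\tau=K$, with $y_i^\tau=\sum_ja_{ij}u_j^\tau$. Let $u^*$ be as in Definition 1. When discussing a fixed node $i$, we write $(\mathcal U,c,\mathcal A)$ for its type.

We claim that $au_i^\tau\ge au_i^*$ for all $i$, $\tau$, and $a\in\mathcal A$. This holds for $\tau=0$. If it holds at all nodes for $\tau$, then
$$t_{\tau+1}:=\sigma_i-\bar c_i-y_i^\tau\ \le\ \sigma_i-\bar c_i-\sum_ja_{ij}u_j^*\ \le\ c(u_i^*)\ \le\ 0 .$$
Thus $u_i^*\in\mathcal U(t_{\tau+1})$, and (N1) gives the claim for $\tau+1$. In particular, the argument of $b_i$ is never positive.

Fix $i$, and put
$$t=\sum_{\tau=0}^{K-1}w_\tau t_{\tau+1}-\sigma_i=-\bar c_i-\sum_{j\in\mathcal N_i^+}o_{ij}.$$
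For $a\in\mathcal A$, let $v_\tau=au_i^\tau$. Each set $\mathcal U(\cdot)$ contains $\mathcal U(0)$, so $v_\tau\in I_a$. Moreover, $\phi_a(v_{\tau+1})\le-c(u_i^{\tau+1})\le-t_{\tau+1}$. By (4),
$$0\le\phi_a\Big(\sum_\tau w_\tau v_\tau\Big)\le\sigma_i-\sum_\tau w_\tau t_{\tau+1}=-t .$$
Hence $t\le0$, and some $u\in\mathcal U(t)$ has $au\ge\sum_\tau w_\tau v_\tau$. By (N1), the single action $b_i(t)$ has this property for every $a$, so $b_i(t)\in\overline{\mathcal U}_i$.

The returned action therefore satisfies $c_i(u_i)\ge\bar c_i+t=-\sum_jo_{ij}$. Each incoming neighbor returns an action with $a_{ij}u_j\ge o_{ij}$, and (1) follows. ∎

If the $o_{ki}$ are sent in one further round, each node may independently choose any $u_i\in\overline{\mathcal U}_i$ with $c_i(u_i)+\sum_jo_{ij}\ge0$, such as the one closest to a nominal input.

To choose the weights, we measure how much cost a node can incur at a nearly constant marginal rate. Under (N2), each $\phi_a$ is convex and lower semicontinuous on a compact interval. It is therefore absolutely continuous, and $0<\phi_a'<\infty$ on the interior.

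**Definition 5.** For a strongly non-interfering type and $\varepsilon>0$, let
$$\omega(\varepsilon)=\sup_{a\in\mathcal A}\ \sup_{p>0}\int_{\{s:\ p\le\phi_a'(s)\le e^\varepsilon p\}}\phi_a'(s)\,ds,\qquad \nu=\sup_{\varepsilon>0}\frac{\omega(\varepsilon)}{\varepsilon}\in[0,\infty].$$

Splitting an interval of values of $\log\phi_a'$ into pieces gives
$$\omega(l)\le\lceil l/\varepsilon\rceil\,\omega(\varepsilon)\qquad(l,\varepsilon>0). \tag{5}$$
If each $\phi_a$ is twice continuously differentiable, then the derivative of $\log\phi_a'$ with respect to $\phi_a$ is $\phi_a''/(\phi_a')^2$. In that case,
$$\nu=\sup_{a\in\mathcal A}\ \sup_{s\in\operatorname{Int}I_a}\ \frac{\phi_a'(s)^2}{\phi_a''(s)}, \tag{6}$$
where a zero denominator gives $\infty$. We write $\Delta_i,\omega_i,\nu_i$ for the quantities associated with $\theta_i$.

**Theorem 2.** *Consider any network of strongly non-interfering nodes with margins $(\sigma_i)$. Algorithm 1 returns a safe action after $r$ rounds in each of the following cases.*

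*(i) The weights are $w_\tau=1/K$, and $\sigma_i\ge\Delta_i/(r+2)$ for all $i$.*

*(ii) The weights are $w_\tau=\frac2R\sin^2\frac{(\tau+1)\pi}{R}$, and for all $i$,*
$$\sigma_i\ \ge\ \min\Big\{\frac{22\,\omega_i(1/R)}{R},\ \frac{2\pi^2\nu_i}{R^2}\Big\}+\frac{2\pi^2\Delta_i}{R^3}.$$

*Proof.* By Lemma 2, it suffices to bound the bracket in (4). Call it $\Lambda$, and write $\phi=\phi_a$. In case (i), Jensen's inequality gives $\Lambda\le(\phi(v_0)-\phi(v_K))/K\le\Delta/K$.

In case (ii), the weights sum to one and satisfy $w_\tau=w_{K-1-\tau}$. Set $w_{-1}=w_K=0$. If $I_a$ is a point, then $\Lambda=0$. Otherwise, by continuity, we may assume that all $v_\tau$ are interior. Let $m=\sum_\tau w_\tau v_\tau$ and $p=\phi'(m)$. Since $\sum_\tau w_\tau(v_\tau-m)=0$,
$$\Lambda=\sum_{\tau=0}^{K}\int_m^{v_\tau}\big(pw_\tau-\phi'(s)w_{\tau-1}\big)\,ds . \tag{7}$$

For $\xi\ge0$, let $\delta(\xi)=\sum_{\tau=1}^{K-1}(w_\tau-e^\xi w_{\tau-1})_+$. At a point $s>m$, write $\phi'(s)=pe^{\xi}$. The positive parts of the integrands in (7) sum to $\phi'(s)e^{-\xi}(w_0+\delta(\xi))$. At a point $s<m$, write $\phi'(s)=pe^{-\xi}$. By the symmetry of the weights, the negative parts sum to $\phi'(s)(w_0+\delta(\xi))$. Defining $F(\xi)=e^{-\xi}\delta(\xi)$ and $F(-\xi)=\delta(\xi)$ for $\xi\ge0$, we obtain
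$$\Lambda\le w_0\Delta+\int_{I_a}F\Big(\log\frac{\phi'(s)}{p}\Big)\phi'(s)\,ds .$$
The function $F$ is continuous, nonnegative, and unimodal with maximum at $0$, so its superlevel sets are intervals. Applying (5) to each of them and integrating over the levels gives, for every $\varepsilon>0$,
$$\Lambda\le w_0\Delta+\omega(\varepsilon)\Big(F(0)+\frac1\varepsilon\int_{\mathbb R}F\Big). \tag{8}$$

Let $\vartheta=\pi/R$. Then $w_0\le2\pi^2/R^3$ and $F(0)=\max_\tau w_\tau-w_0\le2/R$. Direct integration gives
$$\int_{\mathbb R}F=\int_0^\infty(1+e^{-\xi})\delta(\xi)\,d\xi=\sum_{\tau\ge1:\ w_\tau>w_{\tau-1}}(w_\tau-w_{\tau-1})\log\frac{w_\tau}{w_{\tau-1}}. \tag{9}$$
Put $\alpha_\tau=(\tau+\frac12)\vartheta$. Since $w_\tau-w_{\tau-1}=\frac2R\sin\vartheta\sin2\alpha_\tau$, the sum runs over $\tau\ge1$ with $\alpha_\tau<\pi/2$. For these indices, $z=\tan(\vartheta/2)\cot\alpha_\tau$ is at most $1/(2\tau+1)$, by convexity of the tangent. Therefore
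$$\log\frac{w_\tau}{w_{\tau-1}}=2\log\frac{1+z}{1-z}\le\frac{4z}{1-z^2}\le4z\Big(1+\frac1{4\tau(\tau+1)}\Big).$$
Since $\sin\vartheta\tan(\vartheta/2)\le\vartheta^2/2$, the term of (9) with index $\tau$ is at most
$$\frac{8\vartheta^2}{R}\Big(\cos^2\alpha_\tau+\frac1{4\tau(\tau+1)}\Big).$$

We have $\sum_{\tau=0}^{R-1}\cos^2\alpha_\tau=R/2$, and by symmetry the indices with $\alpha_\tau<\pi/2$ contribute $R/4$. The omitted term $\cos^2\alpha_0$ is at least $3/4$, whereas $\sum_{\tau\ge1}\frac1{4\tau(\tau+1)}=\frac14$. Thus $\int F\le2\vartheta^2$, and (8) becomes
$$\Lambda\le\omega(\varepsilon)\Big(\frac2R+\frac{2\pi^2}{\varepsilon R^2}\Big)+\frac{2\pi^2\Delta}{R^3}.$$
Taking $\varepsilon=1/R$ gives the first bound in the minimum. When $\nu<\infty$, using $\omega(\varepsilon)\le\nu\varepsilon$ and letting $\varepsilon\to0$ gives the second. ∎

Theorems 1 and 2(i) together give the characterization.

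**Corollary 1.** *For every node type, $\sigma_r(\theta)\to0$ if and only if $\theta$ is strongly non-interfering. In that case, $\sigma_r(\theta)\le\Delta/(r+2)$.*

### 4.3 Algorithm Optimality

Algorithm 1 passes information in one direction only. To compare it with all other algorithms, we use networks in which every node depends slightly on each of many helpers.

**Lemma 3.** *Let $a\in\mathcal A$, and let $L$ be an affine function with slope $p>0$ such that $L\le\phi_a$ on $I_a$. For all $v_0,\dots,v_K\in I_a$,*
$$\sigma_r(\theta)\ \ge\ \min_{0\le\tau<K}\big[L(v_\tau)-\phi_a(v_{\tau+1})\big].$$

*Proof.* Take a graph of girth greater than $2K$ with all in-degrees and out-degrees equal to $d$, for example a suitable cover of a regular tournament on $2d+1$ nodes. Set
$$\psi_i=c(u_i)+\frac1d\sum_{j\in\mathcal N_i^+}L(au_j)-\frac1d .$$
Every $u\in\mathcal U$ satisfies $c(u)+L(au)\le0$. For $au\in I_a$, this follows from (2). Otherwise $au$ lies to the left of $I_a$, where $L\le0$. Hence
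$$\sum_i\psi_i=\sum_i\big[c(u_i)+L(au_i)-1/d\big]<0,$$
and the network is terminally infeasible.

Fix $i$, and let each node at distance $k\le K$ from $i$ play a minimizer in (2) for $s=v_{K-k}$. If $j$ is at distance $k\le K-1=r+1$, then all but at most one of its neighbors are at distance $k+1$. Consequently,
$$\psi_j\ge L(v_{K-k-1})-\phi_a(v_{K-k})-\frac{p|I_a|+1}{d},$$
where $|I_a|$ is the length of $I_a$. Apply Lemma 1 and let $d\to\infty$. ∎

**Theorem 3.** *Let $\theta$ be strongly non-interfering.*

*(a) If every $\phi_a$ is affine, then $\sigma_r(\theta)=\Delta/(r+2)$ for all $r\ge0$.*

*(b) For all $r\ge0$, with $R=r+3$,*
$$\frac{\omega(1/R)}{4R}\ \le\ \sigma_r(\theta)\ \le\ \frac{22\,\omega(1/R)}{R}+\frac{2\pi^2\Delta}{R^3}.$$

*(c) The limit $\lim_{r\to\infty}r^2\sigma_r(\theta)$ exists in $[0,\infty]$ and equals $2\pi^2\nu$.*

*Proof.* The upper bounds follow from Theorem 2. We prove the lower bounds with Lemma 3, writing $\phi=\phi_a$.

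For (a), take any $a$ for which $I_a$ is not a point. Let $L=\phi$, and let the $v_\tau$ run in equal steps from the right endpoint of $I_a$ to the left endpoint. This gives $\sigma_r\ge\max\phi/K$. Take the supremum over $a$.

For (b), let $\varepsilon=1/(2R)$, and fix $a$ and $p$ for which the integral $H$ in Definition 5 is positive. Its domain is an interval with endpoints $s_1<s_2$, and $H=\phi(s_2)-\phi(s_1)$. We have $\phi'<p$ to the left of $s_1$ and $\phi'\ge p$ to its right. Hence $L(s)=\phi(s_1)+p(s-s_1)$ lies below $\phi$.

On $(s_1,s_2)$, we have $\phi'-p\le(1-e^{-\varepsilon})\phi'$, so $\phi-L\le\varepsilon H$ on $[s_1,s_2]$. Choose $v_\tau$ with $\phi(v_\tau)=\phi(s_2)-\tau H/K$. Then
$$\sigma_r\ge H/K-\varepsilon H\ge H/(2R).$$
Taking the supremum over $a,p$ and using $\omega(\varepsilon)\ge\omega(1/R)/2$ proves (b).

For (c), the lower bound is trivial if $\nu=0$. By (5), $\omega(\varepsilon)\le(1+R\varepsilon)\omega(1/R)$ for every $\varepsilon$, so $\liminf R\,\omega(1/R)\ge\nu$. Together with (b), this settles the case $\nu=\infty$.

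Now let $0<\nu'<\nu<\infty$. Since $\omega(\varepsilon)\to0$, no $\phi_a'$ is constant on an interval, so each is strictly increasing. The nondecreasing functions
$$G_a(\xi)=\int_{\{s:\ \log\phi_a'(s)\le\xi\}}\phi_a'(s)\,ds$$
therefore satisfy $G_a(\log\phi_a'(s))=\phi_a(s)$. They are Lipschitz, and the supremum of their Lipschitz constants is $\nu$. Hence some $G_a$ has a derivative greater than $\nu'$ at some point $\xi_0$. In particular, $0<G_a(\xi_0)<\max\phi$, so $G_a(\xi_0)=\phi(m)$ for an interior point $m$.

Put $p=e^{\xi_0}$ and $z=\phi(s)-\phi(m)$. The function $G_a$ is monotone, and $|G_a(\xi)-G_a(\xi_0)|\ge\nu'|\xi-\xi_0|$ near $\xi_0$. It follows that $\log(\phi'(s)/p)$ has the sign of $z$, and has absolute value at most $|z|/\nu'$ when $|z|$ is small. Thus $L(s)=\phi(m)+p(s-m)$ lies below $\phi$, and for small $|z|$,
$$\phi(s)-L(s)=\int_m^s\Big(1-\frac{p}{\phi'}\Big)\phi'\ \le\int_0^{|z|}\big(e^{y/\nu'}-1\big)\,dy=\frac{z^2}{2\nu'}+O(|z|^3). \tag{10}$$

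Fix $\alpha\in(0,\pi)$ and let $\lambda=\alpha/K$. For large $K$, choose $v_\tau$ so that
$$z_\tau:=\phi(v_\tau)-\phi(m)=2\nu'\lambda\tan\big((K/2-\tau)\lambda\big),\qquad0\le\tau\le K .$$
This is possible because the angles lie in $[-\alpha/2,\alpha/2]$, so $z_\tau=O(\lambda)$. By (10), Taylor's formula, and $\sec^2-\tan^2=1$,
$$L(v_\tau)-\phi(v_{\tau+1})\ \ge\ z_\tau-z_{\tau+1}-\frac{z_\tau^2}{2\nu'}-O(\lambda^3)\ \ge\ 2\nu'\lambda^2-O(\lambda^3),$$
uniformly in $\tau$. Lemma 3 gives $\liminf r^2\sigma_r\ge2\nu'\alpha^2$. Let $\nu'\to\nu$ and $\alpha\to\pi$. ∎

If $\Delta>0$, then $\omega(1/R)\ge\omega(1)/R>0$ by (5), so the last term in (b) is of lower order. Thus every strongly non-interfering type has $\sigma_r(\theta)=\Theta(\omega(1/r)/r)$, and the same squared-sine weights attain this order for all types.

Every exponent between one and two occurs. For $\mathcal U=[0,1]$, $\mathcal A=\{1\}$, and $c(u)=-u-u^{1+\gamma}$ with $\gamma\ge1$, we have $\omega(\varepsilon)=\Theta(\varepsilon^{1/\gamma})$ as $\varepsilon\to0$. Hence $\sigma_r=\Theta(r^{-1-1/\gamma})$.

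We now specialize to the quadratic capabilities of Section 2.2, whose leading coefficient is $Q=\mathcal L_{g_i}^2h_i$. For a scalar input, weak non-interference means that all requests have the same sign, which we may take to be positive.

**Corollary 2.** *Let $\mathcal U=[0,\bar u]$, $\mathcal A=\{1\}$, and $c(u)=Qu^2+Bu+c^0$. If $\bar u$ maximizes $c$, then $\sigma_r(\theta)=0$ for all $r$. Otherwise,*
$$\begin{aligned}
\sigma_r(\theta)&\sim\frac{\pi^2(2Q\bar u+B)^2}{|Q|\,r^2}&&\text{if }Q<0,\\
\sigma_r(\theta)&=\frac{|B|\,\bar u}{r+2}&&\text{if }Q=0,\\
\inf_r\sigma_r(\theta)&>0&&\text{if }Q>0 .
\end{aligned}$$

*Proof.* Condition (N1) holds because there is one direction. If $\bar u$ maximizes $c$, then $I_1$ is a point and $\Delta=0$, so Corollary 1 applies. Suppose that it does not.

If $Q\le0$, then $\phi_1=-c$ on $I_1$. For $Q<0$, (6) gives $\nu=(2Q\bar u+B)^2/(2|Q|)$, and Theorem 3(c) applies. For $Q=0$, Theorem 3(a) applies with $\Delta=|B|\bar u$.

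If $Q>0$, then $c$ is maximized only at $0$, and $\phi_1(s)=\min\{-c(s),-c(\bar u)\}$. This function is strictly concave near $0$, so Theorem 1 applies. ∎

## 5 Application: Networked SIS

We apply Theorem 2 to the epidemic model considered by Butler and Paré [2023],
$$\dot x_i=f_i(x)-x_iu_i,\qquad f_i(x)=-\gamma_ix_i+(1-x_i)\sum_{j\in[n]}\beta_{ij}x_j .$$
Here $x\in[0,1]^n$, $\beta_{ij}\ge0$, $u_i\in[0,\bar u_i]$, and $h_i=\bar x_i-x_i$. Take linear class-$\mathcal K$ functions with slopes $\eta_i,\kappa_i$, and take $\dot u_i=0$. Differentiating $\dot h_i=-f_i+x_iu_i$ gives
$$a_{ij}=(1-x_i)\beta_{ij}x_j\ge0,\qquad c_i(u_i)=-x_iu_i^2+B_iu_i+\text{const},$$
where $B_i=f_i+x_i(\partial f_i/\partial x_i+\eta_i+\kappa_i)$. Every node is therefore strongly non-interfering at every state.

For $x_i>0$, define
$$E_i=\frac{(2x_i\bar u_i-B_i)_+^2}{4x_i}.$$
Completing the square gives $\Delta_i\le E_i$, and (6) gives $\nu_i=2E_i$. If $x_i=0$, then $B_i=f_i\ge0$, and both statements hold with $E_i=0$. By Theorem 2, $r$ rounds suffice on any contact network with margins
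$$\sigma_i=\frac{E_i}{r+2}\quad\text{(uniform weights)}\qquad\text{or}\qquad\sigma_i=\frac{4\pi^2E_i}{R^2}\Big(1+\frac1{2R}\Big)\quad\text{(squared-sine weights)}.$$
Each node can compute $E_i$ from the state of its 1-hop neighborhood. The table lists the numbers of rounds that these bounds guarantee, regardless of $n$.

| Available margin $\sigma_i$ | Uniform weights | Squared-sine weights |
|---|---|---|
| $10^{-1}E_i$ | 8 | 18 |
| $10^{-2}E_i$ | 98 | 61 |
| $10^{-4}E_i$ | 9998 | 626 |

The lower bounds of Section 4.3 concern all networks of a given type. We do not claim that SIS contact networks attain them.

## 6 Conclusion

We have shown that strong non-interference characterizes the node types that can find a jointly safe action in a number of rounds depending only on the type and the margin. For each such type, the curvature of the cost of helping determines the optimal rate, and averaging one-way offers attains it.

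These results concern the CCBF condition at a single state. They do not address closeness to a nominal controller, regularity of the resulting feedback, or the reuse of information between updates. The exact value of $\sigma_r(\theta)$ at finite $r$ also remains open when the cost of helping is not affine.
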